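# A Speed Limit for Entropy-Power Protection under Innovation Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an agent transmits only the increments of its state, an eavesdropper who adds up those it intercepts is left with a permanent error. We ask when this error has positive entropy power. For any convergent trajectory of finite quadratic variation, the entropy power is zero if the volume spanned by the remaining increments decays at a rate above the binary entropy of the interception probability. We prove that this limit is sharp, for almost every initial condition, in every convergent diagonalizable linear network with rational coefficients whose modes still span the agent's state space after any one is removed. Rationality cannot simply be dropped. Under the same structural conditions, for iterations $\mathrm{Id}-\alpha L$ with real $L$ and random initial data with a density, the entropy power is asymptotic in probability to its Gaussian value as $\alpha\to0$.

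## I. Introduction

In consensus and distributed optimization, the valuable quantity is usually the state to which the agents converge. Encryption protects it at a computational cost, and added noise at a cost in accuracy. A third option, which originates in state-secrecy codes [2], is to transmit only the *innovations* $\xi_t=x_{t+1}-x_t$. Maity and Mai [1] applied this protocol to convergent systems. They computed the limiting mean-square error of a class of adversaries who intercept each message with probability $\gamma$.

An error with large variance can still be concentrated on a very small set, and [1] also considers its entropy power. For the adversary who adds up the intercepted messages, [1, Sec. III-B] asserts the lower bound $\gamma(1-\gamma)\sum_t|\xi_t|^2$. That step reverses the maximum-entropy inequality, since variance bounds entropy power only from above. This leaves open whether the entropy power is positive at all.

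For a single mode, $\xi_t=\lambda^t$, the error is a Bernoulli convolution. It has an $L^p$ density, $p>1$, for almost every $\lambda\in(\gamma^\gamma(1-\gamma)^{1-\gamma},1)$ [3], [4], but there are arithmetic exceptions [5], [6]. Such results say nothing about a given network, whose spectrum is fixed. Absolute continuity for specified ratios is studied in [7], [8] and, for rational ratios, in the recent preprint [9]. Dimension formulas are proved in [10]–[12]. All of these concern self-similar laws, whereas a network superposes modes with different rates.

The closest result is Rapaport's dimension formula for real modes of distinct moduli [13]; see also [14]. Together with the classical projection theorem [15], it gives absolute continuity for consensus with such a spectrum. It does not cover oscillating modes or optimization problems with coupled coordinates, and absolute continuity alone does not make the entropy finite.

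*Contributions:* We give a necessary condition for positive entropy power that holds for arbitrary dynamics (Theorem 1). Our main result shows that it is sharp, for almost all initial data, in every rational linear network satisfying Assumptions 1 and 2 (Theorem 2). The proof rests on an information formula that allows complex modes of equal or unequal moduli (Theorem 3), which to our knowledge is new in this generality. Finally, we show that the expression in [1] becomes asymptotically correct for a class of small-step iterations, with a determinant in place of the trace (Theorem 4).

*Organization:* Section II formulates the problem and Section III states the results. Section IV applies them to distributed algorithms, and Section V gives examples. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural. We write $H$, $h$ and $I$ for Shannon entropy, differential entropy and mutual information, and $H_\gamma=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. A bar denotes complex conjugation. Positive constants $c,K$ may change from line to line.

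## II. Problem Formulation

### A. Agent Dynamics and Assumptions

The agent's state $x_t\in\mathbb R^m$ converges, and $\sum_t|\xi_t|^2<\infty$. Its remaining quadratic variation is the matrix
$$Q_t=\sum_{k\ge t}\xi_k\xi_k^{\mathsf T}.$$
Theorem 1 needs nothing more. For the converse we consider a linear network
$$s_{t+1}=Ms_t,\qquad x_t=Cs_t,\tag{1}$$
where $M,C$ are real and $s_0$ holds the private data.

**Assumption 1.** $M$ is diagonalizable over $\mathbb C$, and $M^t$ converges.

Let $\Pi_\lambda$ be the spectral projections of $M$, and let $\Lambda$ be the set of its eigenvalues other than $0$ and $1$. For $t\ge1$,
$$\xi_t=\sum_{\lambda\in\Lambda}\lambda^tv_\lambda,\qquad v_\lambda=(\lambda-1)C\Pi_\lambda s_0\in\mathbb C^m.$$
Call an $m$-element set $B\subset\Lambda$ a *basis* if $\det v_B:=\det(v_\lambda)_{\lambda\in B}$ is not identically zero in $s_0$. Call $s_0$ *generic* if $\det v_B\ne0$ for every basis. Almost every $s_0$ is generic.

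**Assumption 2.** A basis exists, and no $\lambda$ belongs to every basis.

For $m=1$, this says that at least two modes are visible at the agent. Put
$$\chi(J)=\sum_{\lambda\in J}\log\frac1{|\lambda|},\qquad \chi_*=\min_{B\text{ a basis}}\chi(B),$$
with $\chi_*=\infty$ if there is no basis. The Cauchy–Binet formula gives
$$\det\sum_\lambda|y_\lambda|^2v_\lambda\bar v_\lambda^{\mathsf T}=\sum_B|\det v_B|^2\prod_{\lambda\in B}|y_\lambda|^2.\tag{2}$$
The Gram matrix of the sequences $(\lambda^k)_{k\ge0}$ is positive definite, so $Q_t$ is comparable to $\sum_\lambda|\lambda|^{2t}v_\lambda\bar v_\lambda^{\mathsf T}$. Hence
$$\det Q_t\le K\exp(-2\chi_*t)\qquad(t\ge1),\tag{3}$$
with a matching lower bound for generic $s_0$. Thus $\chi_*$ is the decay rate of the volume spanned by the remaining innovations.

### B. Eavesdropping Adversary

Let $\beta_t=1$ if $\xi_t$ is missed and $\beta_t=0$ otherwise. The $\beta_t$ are independent, with $\mathbb P(\beta_t=0)=\gamma\in(0,1)$. The adversary adds up what it intercepts. This is the case $b=0$, $z_{-1}=0$ of [1], for which the entropy-power bound was asserted. The limiting error is
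$$e_\infty=-\sum_{t\ge0}\beta_t\xi_t,\qquad \operatorname{Cov}(e_\infty)=\gamma(1-\gamma)Q_0 .$$
As in [1], the trajectory is fixed and the randomness comes from the interceptions.

### C. Entropy-Power Protection

The entropy power is
$$N(e_\infty)=\frac{1}{2\pi\mathrm e}\exp\Big(\frac2m h(e_\infty)\Big),$$
and is zero if $e_\infty$ has no density. We omit the initial message $x_0$. It adds an independent two-valued term to the error, which multiplies $N$ by a factor between $1$ and $\exp(2H_\gamma/m)$.

**Problem Statement:** Determine, for a given system and a given $\gamma$, whether $N(e_\infty)>0$.

## III. Entropy-Power Protection Analysis

### A. Arbitrary Dynamics

**Theorem 1.** For every convergent trajectory with $\sum_t|\xi_t|^2<\infty$,
$$N(e_\infty)\le\gamma(1-\gamma)\inf_{t\ge0}\big(\exp(2tH_\gamma)\det Q_t\big)^{1/m}.$$

*Proof.* Conditioning on $\beta_0,\dots,\beta_{t-1}$ lowers the differential entropy by at most $tH_\gamma$. The conditional covariance is $\gamma(1-\gamma)Q_t$, and the Gaussian law maximizes entropy for a given covariance. ∎

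**Corollary 1.** If $|\xi_t|\le K\rho^t$ and $\rho^m<\exp(-H_\gamma)$, then $N(e_\infty)=0$.

Since $H_\gamma\le\log2$, a convergence factor $\rho<2^{-1/m}$ gives zero entropy power for every $\gamma$, however large the quadratic variation is.

### B. Linear Networks

**Theorem 2.** Let (1) satisfy Assumption 1, and fix $\gamma\in(0,1)$.

(a) Suppose that $M$ has rational entries, Assumption 2 holds, and $\chi_*<H_\gamma$. Then there is $p>1$ such that, for Lebesgue-almost every $s_0$, the error has a density in $L^p$ and $N(e_\infty)>0$.

(b) If $\chi_*>H_\gamma$, or if $\chi_*=H_\gamma$ and $\gamma\ne1/2$, then $N(e_\infty)=0$ for every $s_0$.

*Proof.* See Appendix B. ∎

Rationality is used only through the following condition, which comes from [10].

**Definition 1.** A number $\lambda$ with $0<|\lambda|<1$ is *separated* if there is $\eta>0$ such that $|P(\lambda)|\ge\eta^n$ for all $n\ge1$ and all nonzero polynomials $P$ of degree less than $n$ with coefficients in $\{-1,0,1\}$.

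In a convergent rational network, all Galois conjugates of a mode lie inside the unit disc. This forces the mode to be separated (Lemma 1). For separated modes, we can compute exactly how much they reveal about one interception outcome.

**Theorem 3.** Let $J$ be a finite set of separated numbers, closed under complex conjugation. Put $X_\lambda=\sum_{t\ge0}\beta_t\lambda^t$ and $X_J=(X_\lambda)_{\lambda\in J}$. Then
$$I(\beta_0;X_J)=\min\{H_\gamma,\chi(J)\}.$$

*Proof.* See Appendix A. ∎

*Remark 1.* For one real mode, one conjugate pair, or real modes of distinct moduli, this is a form of the results in [10], [11], [13]. Our proof follows Hochman's strategy of finding either an entropy increase at fine scales or a subspace along which the law is already uniform. Decomposition into two-point laws is taken from Varjú [7], and Gaussian smoothing from Kittle [8]. In place of an inverse theorem for entropy, we use the fact that asymptotically undetectable shifts form a closed group.

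### C. Small Step Sizes

**Theorem 4.** Let $M=\mathrm{Id}-\alpha L$, where $L$ is real and diagonalizable over $\mathbb C$, and its nonzero eigenvalues have positive real parts. Suppose Assumption 2 holds for small $\alpha>0$. Fix $\gamma$, and draw $s_0$ from any fixed density. Then, with $N$ computed for the drawn $s_0$,
$$\frac{N(e_\infty)}{\gamma(1-\gamma)(\det Q_0)^{1/m}}\longrightarrow1\quad\text{in probability as }\alpha\downarrow0 .$$

*Proof.* See Appendix C. ∎

No arithmetic condition on $L$ or $\alpha$ is needed. For $m=1$ the denominator is $\gamma(1-\gamma)\sum_{t\ge0}\xi_t^2$, the expression in [1] without the initial message.

## IV. Application to Consensus and Distributed Optimization

Consider the consensus iteration $x_{i,t+1}=\sum_jw_{ij}x_{j,t}$ with $x_{i,t}\in\mathbb R^m$. Call an eigenvalue of $W$ *visible* at node $i$ if it has a right eigenvector that is nonzero at $i$. List the distinct visible eigenvalues other than $0$ and $1$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$.

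**Corollary 2.** Let $W$ be rational and diagonalizable, with $W^t$ convergent. If $d>m$ and
$$|\lambda_1\cdots\lambda_m|>\gamma^\gamma(1-\gamma)^{1-\gamma},$$
then the error at node $i$ has positive entropy power for almost all initial states. The entropy power is zero for all initial states if $d<m$, or if $d\ge m$ and the opposite strict inequality holds.

*Proof.* As the initial states vary, the vectors $v_{\lambda_1},\dots,v_{\lambda_d}$ take all values compatible with $v_{\bar\lambda}=\bar v_\lambda$. So every $m$ visible modes form a basis, and Theorem 2 applies. ∎

Next consider the DICO algorithm of [1], a version of EXTRA [16], with costs $f_i(x)=\frac12(x-a_i)^{\mathsf T}P_i(x-a_i)$ and $P_i\succ0$. With $\mathbf W=W\otimes\mathrm{Id}$ and $\mathbf P=\operatorname{diag}(P_i)$, it reads
$$\mathbf x_{t+1}=\mathbf W\mathbf x_t-\alpha\mathbf y_t,\qquad
\mathbf y_{t+1}=\mathbf y_t+\mathbf P(\mathbf x_{t+1}-\mathbf x_t)+\tfrac1{2\alpha}(\mathrm{Id}-\mathbf W)\mathbf x_t,$$
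where $\mathbf y_0=\mathbf P(\mathbf x_0-\mathbf a)$. This has the form (1), and $(\mathbf x_0,\mathbf a)\mapsto s_0=(\mathbf x_0,\mathbf y_0)$ is a linear bijection. If $W$, $P_i$ and $\alpha$ are rational and Assumptions 1 and 2 hold, Theorem 2 therefore applies for almost all initial states and local minimizers.

## V. Examples

The first two examples evaluate the criterion. In both, "positive" means positive for almost all data.

*Network size.* Take a ring of $n$ nodes with all weights $1/3$, and $\gamma=1/2$. The eigenvalues are $(1+2\cos(2\pi k/n))/3$. For scalar states, the entropy power is positive exactly when $n\ge5$. For states in $\mathbb R^3$, the product of the three largest moduli is below $0.498$ for $n\le17$ and above $0.54$ for $n\ge18$. The entropy power is then positive exactly when $n\ge18$.

*Step size.* Run scalar DICO with $P_i=1$, $w_{ij}=1/n$, $n\ge2$, and rational $\alpha\in(0,5/4)$. The eigenvalues other than $1$ are $1-\alpha$ and the two distinct roots of $z^2-(1-\alpha)z+\frac12-\alpha$. Let $\gamma=1/4$ and $g=\exp(-H_\gamma)=3^{3/4}/4$. The entropy power is zero for
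$$0.430\approx1-g\le\alpha\le\frac{g^2-g+1/2}{1-g}\approx0.593,$$
and positive otherwise. It is thus lost at exactly the step sizes that converge fastest.

*Irrational weights.* Let $\gamma=1/2$ and $\lambda_1=(\sqrt5-1)/2$. Take the symmetric stochastic matrix with eigenvectors $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$ and eigenvalues $1,\lambda_1,\lambda_2$, where $\lambda_2>0$ is small. At node 1, both assumptions hold and $\chi_*=\log(1/\lambda_1)<\log2$.

Garsia [6] proved that $\lim_t t^{-1}H(\sum_{j<t}\beta_j\lambda_1^j)<\log(1/\lambda_1)$. Put $k=\lceil t\log\lambda_1/\log\lambda_2\rceil$. This partial sum and $\beta_0,\dots,\beta_{k-1}$ determine $e_\infty$ to within $K\lambda_1^t$, so
$$h(e_\infty)\le H\Big(\sum_{j<t}\beta_j\lambda_1^j\Big)+k\log2-t\log(1/\lambda_1)+K.$$
For small enough $\lambda_2$, the right side tends to $-\infty$. Hence $N(e_\infty)=0$ for all initial states, and Theorem 2(a) fails without an arithmetic hypothesis.

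## VI. Conclusion

Quadratic variation alone does not guarantee entropy-power protection. Under Assumptions 1 and 2, a rational network has this protection for almost all data when its volume decay rate is below $H_\gamma$, and loses it above $H_\gamma$. We have not settled the boundary case $\gamma=1/2$, $\chi_*=\log2$. Sufficient conditions for nonlinear or nondiagonalizable dynamics, for systems violating Assumption 2, and for the adversaries of [1] with $b\neq0$ also lie outside our results.

## References

[1] D. Maity and V. S. Mai, "Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems," arXiv:2409.09539, 2024.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

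[4] P. Shmerkin and B. Solomyak, "Absolute continuity of self-similar measures, their projections and convolutions," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[5] P. Erdős, "On a family of symmetric Bernoulli convolutions," *Amer. J. Math.*, vol. 61, 1939.

[6] A. M. Garsia, "Entropy and singularity of infinite convolutions," *Pacific J. Math.*, vol. 13, 1963.

[7] P. P. Varjú, "Absolute continuity of Bernoulli convolutions for algebraic parameters," *J. Amer. Math. Soc.*, vol. 32, 2019.

[8] S. Kittle, "Absolutely continuous self-similar measures with exponential separation," *Ann. Sci. Éc. Norm. Supér.*, vol. 57, 2024.

[9] "Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions," arXiv:2612.33422, 2026.

[10] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043.

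[12] OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, github.com/openai/math, 2026.

[13] A. Rapaport, "Dimension of diagonal self-affine sets and measures via non-conformal partitions," arXiv:2309.03985.

[14] A. Rapaport and H. Ren, "Dimension of Bernoulli convolutions in $\mathbb R^d$," arXiv:2406.05495.

[15] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[16] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[17] Y. Peres and B. Solomyak, "Existence of $L^q$ dimensions and entropy dimension for self-conformal measures," *Indiana Univ. Math. J.*, vol. 49, 2000.

[18] B. R. Hunt and V. Yu. Kaloshin, "How projections affect the dimension spectrum of fractal measures," *Nonlinearity*, vol. 10, 1997.

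## VII. Appendix

**Lemma 1.** (i) If $M$ is rational and $M^t$ converges, every $\lambda\in\Lambda$ is separated. (ii) If $\operatorname{Re}\sigma>0$, then $\exp(-\tau\sigma)$ is separated for almost every $\tau>0$.

*Proof.* Let $P$ be as in Definition 1.

(i) The Galois conjugates of $\lambda$ are eigenvalues of $M$ other than $0$ and $1$. Their product therefore has modulus in $(0,1)$, so $\lambda$ is not an algebraic integer. Since $P$ or $-P$ is monic, $P(\lambda)\ne0$.

Let $\lambda$ have degree $k$, and choose a positive integer $D$ such that $D\lambda$ is an algebraic integer. Then $D^nP(\lambda)$ is a nonzero algebraic integer, so its norm has modulus at least $1$. Every conjugate of $P(\lambda)$ has modulus at most $n$. Hence $|P(\lambda)|\ge D^{-nk}n^{1-k}$.

(ii) Restrict $\tau$ to a compact interval on which $|\exp(-\tau\sigma)|\le\rho<1$. A factor $z^j$ of $P$ costs only an exponential in $n$, so assume $P(0)=\pm1$. Since $|P(z)|\le1/(1-|z|)$, Jensen's formula bounds the number of zeros $z_i$ in $|z|<\sqrt\rho$ by some $k=k(\rho)$. Dividing by their Blaschke product and applying Harnack's inequality gives $|P(z)|\ge c\prod_i|z-z_i|$ for $|z|\le\rho$.

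Thus $|P(\exp(-\tau\sigma))|\ge c4^{-kn}$ outside a set of $\tau$ of measure at most $K4^{-n}$. There are at most $3^n$ polynomials. Apply the Borel–Cantelli lemma, and discard the countably many $\tau$ at which some $P$ vanishes. ∎

For $J$ closed under conjugation, let $V_J=\{y\in\mathbb C^J:y_{\bar\lambda}=\bar y_\lambda\}$. This is a real Euclidean space of dimension $|J|$. The map $A=\operatorname{diag}(\lambda)$ is a normal contraction on it, with $|\det A|=\exp(-\chi(J))$. We will use the standard bound
$$I(Z;Z+G)\le\tfrac12\mathbb E|Z-\mathbb EZ|^2,\tag{4}$$
where $G$ is a standard Gaussian vector independent of $Z$.

### A. Proof of Theorem 3

*Step 1: Information at successive scales.* Write $X=X_J=Z_n+A^nX'$, where $Z_n$ contains the terms $t<n$ and $X'$ is a copy of $X$ independent of $Z_n$. Put $\Gamma=AA^{\mathsf T}$ and
$$G_j=\sum_{i\ge j}A^i(\mathrm{Id}-\Gamma)^{1/2}g_i\qquad(j\in\mathbb Z),$$
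with independent standard Gaussians $g_i$. Then $G_j$ has the law of $A^jG$, and $G_{j-1}$ is $G_j$ plus independent noise.

Set $I_j(Z)=I(Z;Z+G_j)=h(Z+G_j)-h(G_j)$. Since $I_j(A^nX')=I_{j-n}(X)$,
$$I(Z_n;X+G_j)=I_j(X)-I_{j-n}(X).\tag{5}$$
In particular,
$$a_j:=I_j(X)-I_{j-1}(X)=I(\beta_0;X+G_j).$$
By data processing and lower semicontinuity of mutual information, $a_j$ increases to $\kappa(J):=I(\beta_0;X)\le H_\gamma$. Consequently,
$$I_n(X)=n\kappa(J)+o(n).\tag{6}$$

Let $Y_j=A^{-j}X$, and let $D$ be an independent Gaussian such that $G+D$ has the law of $A^{-1}G$. Then
$$\chi(J)-a_j=h(X+G_{j-1})-h(X+G_j)=I(D;Y_j+G+D)\ge0.\tag{7}$$
So $\kappa(J)\le\min\{H_\gamma,\chi(J)\}$. We prove the reverse inequality by induction on $|J|$, the empty set being trivial.

*Step 2: Undetectable shifts.* Let $\delta_j(u)$ be the total variation distance between $Y_j+G+u$ and $Y_j+G$. In law, $Y_{j+1}$ is $Y_j$ plus an independent term, so $\delta_j(u)$ decreases to a limit $\delta(u)$. The function $\delta$ is even, subadditive and at most $|u|$. Hence it is continuous, and $U=\{\delta=0\}$ is a closed subgroup of $V_J$.

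Applying $A$ shows that $\delta_{j+1}(u)$ is the distance between $Y_j+AG+Au$ and $Y_j+AG$. In law, $G$ is $AG$ plus independent noise, so $\delta_j(Au)\le\delta_{j+1}(u)$. Thus $AU\subset U$.

If $U\ne\{0\}$, then $U$ is not discrete, because $A^ku\to0$ and $A$ is invertible. Its identity component is then a nonzero $A$-invariant subspace. Since $A$ has distinct eigenvalues, this subspace is $V_{J'}$ for a nonempty $J'\subset J$ closed under conjugation.

*Step 3: The case $U\ne\{0\}$.* For $u\in V_{J'}$, let $\rho_j$ be the likelihood ratio of $Y_j+G+u$ with respect to $Y_j+G$. Then $\mathbb E|\rho_j-1|\to0$. Data processing gives $\mathbb E\rho_j^2\le\exp|u|^2$ and $\mathbb E\rho_j\log\rho_j\le|u|^2/2$. By uniform integrability, $\mathbb E\rho_j\log\rho_j\to0$.

Let $R$ be $r$ times an independent standard Gaussian on $V_{J'}$. The information $I(R;Y_j+G+R)$ is at most the average of these relative entropies over $u=R$, so it tends to $0$ by dominated convergence. Adding $R$ cannot decrease differential entropy, and therefore
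$$I(D;Y_j+G+D)\le I(D;Y_j+G+D+R)+I(R;Y_j+G+R).$$
The first term on the right is nonincreasing in $j$. By (7), for every fixed $k$,
$$\chi(J)-\kappa(J)\le I(D;Y_k+G+D+R).$$

Let $S'$ and $S''$ be the components of $Y_k+G+D$ in $V_{J'}$ and $V_{J''}$, where $J''=J\setminus J'$. By the chain rule and data processing, the right side is at most $I(D;S'')+I(S';S'+R)$. The second term tends to $0$ as $r\to\infty$, by (4). The first is the quantity (7) for $J''$ at scale $k$. Letting $k\to\infty$ and using the induction hypothesis gives
$$\kappa(J)\ge\chi(J')+\kappa(J'')\ge\min\{H_\gamma,\chi(J)\}.$$

*Step 4: The case $U=\{0\}$.* Suppose that $\kappa=\kappa(J)<H_\gamma$, and write $Z=Z_n$. We derive a contradiction as $n\to\infty$.

The $2^n$ values of $Z$ are at least $\eta^n$ apart. Fix an integer $q\ge2$ with $\|A\|^q<\eta$. Then $Z$ can be decoded from $Z+G_{qn}$ with error probability tending to zero, so Fano's inequality gives $I_{qn}(Z)=nH_\gamma-o(n)$. Also $I_n(Z)\le I_n(X)$. By (6), for large $n$,
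$$I_{qn}(Z)-I_n(Z)\ge cn.\tag{8}$$

Let $O_j=Z+G_j$. Let $\tilde Z_j$ be a conditionally independent copy of $Z$ given $O_j$, and put $\Delta_j=A^{-j}(Z-\tilde Z_j)$. Both $A^{-j}(O_j-Z)$ and $A^{-j}(O_j-\tilde Z_j)$ are standard Gaussian, so $\mathbb E|\Delta_j|^4\le K$. Gaussian regression gives
$$A^{-j}O_{j+1}=\Gamma A^{-j}O_j+(\mathrm{Id}-\Gamma)A^{-j}Z+G',$$
where $G'$ is independent of $(Z,O_j)$ and has covariance $\Gamma-\Gamma^2\succ0$. Applying (4) conditionally on $O_j$,
$$I_{j+1}(Z)-I_j(Z)=I(Z;O_{j+1}\mid O_j)\le K\,\mathbb E|\Delta_j|^2 .$$
For $r>1$, put $p_j=\mathbb P(1/r\le|\Delta_j|\le r)$. Then $\mathbb E|\Delta_j|^2\le r^2p_j+K/r^2$. By (8), we can fix $r$, independently of $n$, so that for large $n$,
$$\sum_{j=n}^{qn-1}p_j\ge cn.\tag{9}$$

Let $\delta_*>0$ be the minimum of $\delta$ on $1/r\le|u|\le r$, and fix $\ell$ with $\|A\|^\ell r\le\delta_*$. Put $F_j=I(Z;X+G_j)$. Generate the unordered pair $\Theta=\{Z,\tilde Z_j\}$ using a separate copy of the Gaussian noise. By exchangeability, $Z$ is uniform on this pair given $\Theta$. The chain rule gives
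$$F_i=I(\Theta;X+G_i)+I(Z;X+G_i\mid\Theta).$$
Both terms are nondecreasing in $i$, the second for each value of $\Theta$ separately.

Consider a pair whose difference is $A^ju$, with $1/r\le|u|\le r$. At $i=j$, the two conditional laws of the observation are at distance $\delta_{j-n}(u)\ge\delta_*$. By Pinsker's inequality, the conditional information is at least $\delta_*^2/2$. At $i=j-\ell$, it is at most $|A^\ell u|^2/8\le\delta_*^2/8$, by (4). Hence
$$F_j-F_{j-\ell}\ge\tfrac38\delta_*^2\,p_j .$$

On the other hand, (5) gives $F_j=a_{j-n+1}+\dots+a_j\le n\kappa$ and $F_{n-\ell}=n\kappa-o(n)$. Telescoping,
$$\sum_{j=n}^{qn-1}(F_j-F_{j-\ell})\le\ell\,(n\kappa-F_{n-\ell})=o(n).$$
This contradicts (9). Thus $\kappa=H_\gamma$, and the induction is complete. ∎

### B. Proof of Theorem 2

Steps 2 and 3 below adapt the submultiplicativity argument of [17], [4] and the projection argument of [18].

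**Lemma 2.** Let $\Lambda$ be a finite set of separated numbers, closed under conjugation. Let $v_\lambda\in\mathbb C^m$ satisfy $v_{\bar\lambda}=\bar v_\lambda$ and span $\mathbb C^m$ even after any one is deleted. Suppose $\chi(B_0)<H_\gamma$ for some set $B_0$ indexing a basis of $\mathbb C^m$. For $u\in V_\Lambda$, let $\nu_u$ be the law of $\sum_\lambda u_\lambda X_\lambda v_\lambda$.

Then there are $\theta\in(0,1]$ and $K$ such that, for standard Gaussian $u$, the law $\nu_u$ almost surely has a density $f_u$, and
$$\mathbb E_u\int f_u^{1+\theta}\le K.$$
The constants can be chosen uniformly when the $\lambda$ are moved slightly and the $v_\lambda$ are multiplied by scalars of modulus at least $1/2$, both respecting conjugation.

*Proof.* Let $\mathbf n=(n_\lambda)$ range over vectors of nonnegative integers with $n_{\bar\lambda}=n_\lambda$. Put
$$J_t=\{\lambda:n_\lambda>t\},\qquad\|\mathbf n\|=\max_\lambda n_\lambda,\qquad w(B)=\sum_{\lambda\in B}n_\lambda\log\frac1{|\lambda|}.$$

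*Step 1: A spare mode gives spare information.* We claim that, for some $\varepsilon>0$ and all $\mathbf n$,
$$\sum_{t\ge0}\kappa(J_t)\ge\min_{B\text{ a basis}}w(B)+3\varepsilon\|\mathbf n\|.\tag{10}$$
Choose $\zeta\in(0,1)$ with $\chi(B_0)+\zeta\chi(\Lambda)\le H_\gamma$. Theorem 3 gives $\kappa(J_t)\ge\chi(J_t\cap B_0)+\zeta\chi(J_t\setminus B_0)$. So the left side of (10) is at least $w(B_0)+\zeta w(\Lambda\setminus B_0)$.

Take $\lambda$ with $n_\lambda=\|\mathbf n\|$. If $\lambda\notin B_0$, the claim follows. Otherwise the spanning hypothesis gives a basis $B_1=(B_0\setminus\{\lambda\})\cup\{\lambda'\}$ with $\lambda'\notin B_0$, and
$$w(B_0)+\zeta w(\{\lambda'\})=(1-\zeta)w(B_0)+\zeta w(B_1)+\zeta w(\{\lambda\}).$$
This proves (10).

*Step 2: From entropy to moments.* Partition each $V_J$ into unit cubes, using real and imaginary parts as coordinates. Set
$$\Phi(Z)=\sum_{\text{cubes }E}\mathbb P(Z\in E)^{1+\theta}\le1.$$
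If a discrete variable $\Theta$ takes at most $K$ values on each event $\{Z\in E\}$, Hölder's inequality gives
$$\Phi(Z)\le K^\theta\sum_i\mathbb P(\Theta=i)^{1+\theta}\,\Phi(Z\mid\Theta=i).\tag{11}$$
So a bounded perturbation or a translation multiplies $\Phi$ by at most $K^\theta$. By convexity, the same holds for adding an independent vector. Dropping coordinates can only increase $\Phi$.

Let all $n_\lambda$ be multiples of an integer $\ell$, and put $X^{\mathbf n}=(\lambda^{-n_\lambda}X_\lambda)_{\lambda\in J_0}$. In $V_{J_0}$, let $\Theta$ be the cube containing $A^{-\ell}Z_\ell$. The cube of $X^{\mathbf n}$ locates $A^{-\ell}X_{J_0}$ within a bounded distance, and $A^{-\ell}(X_{J_0}-Z_\ell)=X'$ is bounded. Thus (11) applies. Since $X'$ is independent of $Z_\ell$, we obtain
$$\Phi(X^{\mathbf n})\le K^\theta\,\Phi(A^{-\ell}X_{J_0})\,\Phi(X^{(\mathbf n-\ell)_+}),\tag{12}$$
where $\Phi(X^{\mathbf 0})=1$. The constant $K$ does not depend on $\ell$, $\theta$ or $\mathbf n$, and is locally uniform in the modes.

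As $\theta\to0$, the quantity $-\theta^{-1}\log\Phi(A^{-\ell}X_J)$ tends to the Shannon entropy of the cube containing $A^{-\ell}X_J$. By (4), applied within each cube, and by (6), this entropy is at least $I_\ell(X_J)-K=\ell\kappa(J)-o(\ell)$. Choose first $\ell$ large and then $\theta$ small, so that for every nonempty $J$ closed under conjugation,
$$K^{2\theta}\,\Phi(A^{-\ell}X_J)\le\exp\big(-\theta\ell(\kappa(J)-\varepsilon)\big).$$
A sufficiently small change of the modes moves $A^{-\ell}X_J$ by at most $1$, which the extra factor $K^\theta$ absorbs. It also changes each $w(B)$ by at most $\varepsilon\|\mathbf n\|$. Iterating (12) and using (10), we get, uniformly under such changes,
$$\Phi(X^{\mathbf n})\le\exp\Big(-\theta\min_Bw(B)-\theta\varepsilon\|\mathbf n\|\Big).\tag{13}$$

*Step 3: Averaging over the amplitudes.* For $y\in V_\Lambda$, the vector $\sum_\lambda u_\lambda y_\lambda v_\lambda$ is a real Gaussian with covariance $\sum_\lambda|y_\lambda|^2v_\lambda\bar v_\lambda^{\mathsf T}$. By (2), it falls in a ball of radius $r$ with probability at most $Kr^m/\Psi(y)$, where
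$$\Psi(y)=\max_{B\text{ a basis}}\prod_{\lambda\in B}|y_\lambda|.$$
The constant is uniform under the allowed rescalings of the $v_\lambda$.

Let $X=X_\Lambda$, and let $\tilde X$ be an independent copy. Jensen's inequality in $u$ gives
$$\mathbb E_u\int\Big(\frac{\nu_u\{z:|z-x|\le r\}}{r^m}\Big)^\theta d\nu_u(x)\le K\,\mathbb E\Big[\mathbb E\big(\Psi(X-\tilde X)^{-1}\mid X\big)^\theta\Big].\tag{14}$$

Each $X_\lambda$ is nonatomic, by Lévy's criterion for infinite convolutions. Fix a bound $K_0$ for all $|X_\lambda-\tilde X_\lambda|$. Almost surely there is then a largest multiple $n_\lambda$ of $\ell$ with $|X_\lambda-\tilde X_\lambda|\le K_0|\lambda|^{n_\lambda}$. Let $\mathcal E_{\mathbf n}$ be the event that these multiples form the vector $\mathbf n$. On $\mathcal E_{\mathbf n}$,
$$\Psi(X-\tilde X)\ge c\exp\big(-\min_Bw(B)\big),\qquad |X^{\mathbf n}-\tilde X^{\mathbf n}|\le K.$$
Each cube has boundedly many others within distance $K$, so $\mathbb E[\mathbb P(\mathcal E_{\mathbf n}\mid X)^\theta]\le K\Phi(X^{\mathbf n})$. By subadditivity of $x\mapsto x^\theta$ and (13), the right side of (14) is at most
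$$K\sum_{\mathbf n}\exp(-\theta\varepsilon\|\mathbf n\|)<\infty.$$

Let $r\to0$ and apply Fatou's lemma. For almost every $u$, the lower density of $\nu_u$ is finite $\nu_u$-almost everywhere. A measure with this property is absolutely continuous [15, Thm. 2.12]. The same bound then controls $\mathbb E_u\int f_u^\theta\,d\nu_u$, as required. ∎

*Proof of (a).* For $u\in V_\Lambda$, put
$$u\cdot s_0=s_0+\sum_{\lambda\in\Lambda}(u_\lambda-1)\Pi_\lambda s_0.$$
This real initial condition has mode vectors $u_\lambda v_\lambda$. Fix a generic $s_0$. By Lemma 1(i), Lemma 2 applies to the vectors $\lambda v_\lambda$. For almost every $u$, the sum $\sum_{t\ge1}\beta_t\xi_t$ generated by $u\cdot s_0$ therefore has a density in $L^{1+\theta}$. So does $e_\infty$, since the remaining term is independent. If $f$ is the density of $e_\infty$, Jensen's inequality gives
$$h(e_\infty)\ge-\theta^{-1}\log\int f^{1+\theta}>-\infty.$$

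The exponent $\theta$ is the same for all generic $s_0$. Now take $s_0$ and $u$ to be independent standard Gaussians. The law of $u\cdot s_0$ is a mixture of nondegenerate Gaussians, so it is equivalent to Lebesgue measure. The conclusion thus holds for almost every initial condition.

*Proof of (b).* If $\chi_*>H_\gamma$, combine Theorem 1 with (3).

Suppose $\chi_*=H_\gamma$ and $\gamma\ne1/2$. Consider the words $(\beta_0,\dots,\beta_{t-1})$ of probability at least $\exp(-tH_\gamma+t^{1/4})$. There are at most $\exp(tH_\gamma-t^{1/4})$ of them. Their total probability tends to $1/2$, by the central limit theorem.

The remainder $\sum_{k\ge t}\beta_k\xi_k=\sum_\lambda\lambda^tX'_\lambda v_\lambda$ lies in a fixed ellipsoid of volume at most $K\exp(-\chi_*t)$, by (2). Hence sets of volume at most $K\exp(-t^{1/4})$ carry probability at least $1/2-o(1)$, and $e_\infty$ has no density. ∎

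### C. Proof of Theorem 4

Let $\sigma$ range over the nonzero eigenvalues of $L$, with spectral projections $\Pi_\sigma$. By Lemma 1(ii), choose a small $\tau>0$ such that the numbers $\exp(-\tau\sigma)$ are distinct and separated, have modulus above $1/2$, and satisfy $\tau\sum_\sigma\operatorname{Re}\sigma<H_\gamma$. Put $k=\lfloor\tau/\alpha\rfloor$, so that $(1-\alpha\sigma)^k\to\exp(-\tau\sigma)$.

Fix a generic $s_0$ and start the system at $u\cdot s_0$, with $u$ standard Gaussian. Grouping times by their residue modulo $k$ gives $e_\infty/\alpha=\sum_{j<k}S_j$, where
$$S_j=\sum_\sigma u_\sigma(1-\alpha\sigma)^j\,\sigma C\Pi_\sigma s_0\sum_{t\ge0}\beta_{kt+j}(1-\alpha\sigma)^{kt}.$$
Given $u$, the $S_j$ are independent. By the uniformity in Lemma 2, their densities $f_j$ satisfy $\mathbb E_u\int f_j^{1+\theta}\le K$ for all $j<k$ and all small $\alpha$.

Fix $\varepsilon>0$. By Markov's inequality there is $K_1$, independent of $\alpha$, such that with probability at least $1-\varepsilon$ over $u$:

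- all $S_j$ lie in the ball of radius $K_1$;
- at least $k/2$ of them satisfy $\int f_j^{1+\theta}\le K_1$.

We show that the ratio in the theorem tends to $1$ uniformly over such $u$.

Let $f_j$ satisfy the second bound, and let $\hat f_j$ be its characteristic function. For $\omega\neq0$ and any phase $\phi$, the part of the ball where $1-\cos(\omega\cdot x-\phi)\le\delta^2\min\{|\omega|^2,1\}$ has volume at most $K\delta$. For a small fixed $\delta$, Hölder's inequality gives this set mass at most $1/2$. Therefore
$$|\hat f_j(\omega)|\le\exp\big(-c\min\{|\omega|^2,1\}\big).\tag{15}$$
The Hausdorff–Young inequality also gives $\int|\hat f_j|^q\le K$ for a fixed integer $q\ge1+1/\theta$.

Let $T=k^{-1/2}\sum_j(S_j-\mathbb ES_j)$. By (15), its characteristic function has modulus at most $\exp(-c|\omega|^2)$ for $|\omega|\le\sqrt k$. In particular, $c\,\mathrm{Id}\preceq\operatorname{Cov}T\preceq K\,\mathrm{Id}$. By Hölder's inequality for $q$ of the factors, the integral of the modulus over $|\omega|>\sqrt k$ is at most $Kk^{m/2}\exp(-ck)$.

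Take any sequence $\alpha\to0$ with admissible $u$, and pass to a subsequence along which the covariance converges. Lindeberg's theorem and the preceding bounds show that the characteristic functions converge in $L^1$ to a Gaussian one. The densities $f_T$ therefore converge uniformly to a Gaussian density $\varphi$.

Outside any sufficiently large fixed ball $E$, we eventually have $f_T\le1$, and so $-f_T\log f_T\ge0$. Hence $\liminf h(T)\ge-\int_E\varphi\log\varphi$. Enlarging $E$ and using the Gaussian upper bound gives
$$N(T)\big/(\det\operatorname{Cov}T)^{1/m}\to1.$$
By scale invariance, this is the ratio in the theorem.

Since $\varepsilon$ was arbitrary, the ratio tends to $1$ in probability over $u$, for every generic $s_0$. Averaging over a standard Gaussian $s_0$ gives convergence in probability under the law of $u\cdot s_0$. That law is equivalent to Lebesgue measure, so the convergence holds under every fixed density. ∎
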